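# Optimal Time-Accuracy Tradeoffs in Quantized Prediction: The Cost of Mixed Resolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing the data at a single resolution is known to speed up kernel prediction without changing its rate of convergence. We show that for heterogeneous data, where different regions need different resolutions, speed has an unavoidable cost in the rate.

We consider Lipschitz regression and classification from $n$ samples, for Euclidean inputs that $m$ centers approximate with mean squared error at most $\epsilon^2=m/n$. Let $m$ be a fixed fractional power of $n$, let the dimension be at least $\log_2 m$, and ignore logarithmic factors. The minimax excess risks are then $\epsilon^2$ and $\epsilon$. Suppose the predictor occupies $m\,\mathrm{polylog}(n)$ bits, in cells of polylogarithmic size, and must answer every query with $T$ rounds of $L$ memory lookups. For fixed $T$ and $L$, we prove that the optimal risks become

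$$\epsilon^{2-2/J}\ \text{ for regression},\qquad \epsilon^{1-1/(2^J-1)}\ \text{ for classification},\qquad J=(L+1)^T .$$

The lower bounds are unconditional and allow unlimited computation. The upper bounds are attained by a quantized kernel predictor. The threshold is sharp: mixtures of $J-1$ known resolutions can be predicted at the minimax rate, while $J$ resolutions already force the full loss. We also give regression bounds in fixed intrinsic dimension that match to within one round, and bounds for polynomially larger storage.

## 1. Introduction

A kernel predictor averages the labels of the training points near a query. This is slow on large datasets, so the data is often replaced by a smaller set of centers. Kpotufe and Verma (2017) analyzed one such scheme, called *Netting*. If the centers form an $r$-net, with $r$ proportional to the bandwidth, then on a space of doubling dimension $d$ Netting attains the minimax rate $n^{-2/(2+d)}$ in time $O(\log n)$.

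That result leaves two questions open. First, it is an upper bound, and does not say how much accuracy *any* fast predictor must give up. Second, it uses the same radius everywhere. Its authors ask what happens when the data is a mixture of subspaces of varying complexity, each of which might need its own quantization.

We study the two questions together. We replace the requirement that *every* input be close to a center by the requirement that inputs be close to a center *on average*. This lets a heavy or simple component be quantized finely, and a light or complex one coarsely. We measure time by the worst-case number of memory lookups, and leave all other computation free. Lower bounds in this model apply to any predictor, whether or not it uses kernels or distances.

With one resolution there is essentially no tradeoff. For Euclidean data, a single lookup gives the minimax rate up to logarithmic factors. With several resolutions, the predictor must also discover which one applies to the query. Our main result gives the exact cost of this discovery, for storage nearly linear in the number $m$ of centers and dimension at least $\log_2 m$. The table shows the fraction of the minimax exponent that can be retained.

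| Lookups allowed | Regression | Classification |
|---|---|---|
| one | 1/2 | 2/3 |
| two, in parallel | 2/3 | 6/7 |
| two, in sequence | 3/4 | 14/15 |
| three, in sequence | 7/8 | 254/255 |

In particular, classification is much cheaper than regression. To come within logarithmic factors of the minimax risk, regression needs about $\log_2\log n$ sequential lookups, while classification needs about $\log_2\log\log n$. Taking the square root of the regression bound, as is usually done, loses a power of $n$.

Section 2 discusses earlier work. Section 3 states the results and explains the main ideas, and Section 4 describes the optimal procedure. Proofs are in the appendix.

## 2. Related Work

### 2.1 Tradeoffs in Nonparametric Prediction

Netting builds on Kpotufe (2009). Later work retains minimax or near-minimax rates by precomputing predictions at prototypes (Xue and Kpotufe, 2018; Györfi and Weiss, 2021; Kerem and Weiss, 2023), or on an interpolation grid in density estimation (Turner et al., 2021). We borrow this precomputation. Gong et al. (2024) accelerate kernel regression by thinning the data, and Liao et al. (2021) study multiscale regression on manifolds.

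These works give procedures and their guarantees. On the side of lower bounds, Maran and Restelli (2024) determine the *storage* needed for optimal regression on a cube. To our knowledge, the minimax risk as a function of the number of lookups has not been determined before.

### 2.2 Tradeoffs in Search

Krauthgamer and Lee (2005) bound the number of distance evaluations needed for nearest neighbor search in general metrics. Such bounds do not constrain a predictor that can hash coordinates, so we use the cell-probe model of Yao (1981). In this model, Chakrabarti and Regev (2010) and Liu et al. (2016) study approximate nearest neighbor search with polynomial storage, the latter with limited rounds. Searching over scales with hash tables is classical (Willard, 1983; Waldvogel et al., 1997), as is combining several lookups in a larger table (Beame and Fich, 2002).

The closest work is that of Pătraşcu and Thorup (2006, 2007) on predecessor search. The recursive hard distribution in Appendix B is theirs, and so is the strategy of removing a lookup by revealing cells. For sequential lookups ($L=1$), the count $2^T$ is implicit in their elimination lemma.

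Our analysis adds two things.

- **Elimination of a whole round of parallel lookups at nearly linear storage.** This gives the exact count $(L+1)^T$. Treating a round as one lookup in a larger table gives only the count $(LT+1)^T$ of Theorem 7. The argument combines cell sampling (Panigrahy et al., 2010) with a second-moment bound for *spread* set systems, a notion from work on sunflowers (Alweiss et al., 2021).
- **The passage from search to risk.** A predictor may neglect rare queries and need not find any neighbor. The masses, resolutions and label amplitudes of the components must therefore be balanced, and the balance differs between regression and classification.

## 3. Overview of Theoretical Results

### 3.1 Preliminaries

The learner observes $n\ge4$ independent copies of $(X,Y)$. We write $\rho$ for Euclidean distance and $[k]=\{1,\dots,k\}$. The letters $C,c$ denote positive universal constants, which may change from line to line.

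#### 3.1.1 The Data

**Assumption 1** *The input lies in an unknown set $\mathcal X\subset\mathbb R^D$ of diameter at most 1. The function $f(x)=\mathbb E[Y|x]$ is 1-Lipschitz with values in $[0,1]$, and $\mathrm{Var}(Y|x)\le1$. In classification, $Y\in\{0,1\}$.*

**Assumption 2** *For a given integer $2\le m\le n$, there is an unknown set $Q^*$ of at most $m$ points such that*
$$\mathbb E\,\rho(X,Q^*)^2\le\epsilon^2,\qquad\text{where }\epsilon\doteq\sqrt{m/n}.$$

Thus $m$ is a number of centers at which the quantization error has fallen to the level of the variance $m/n$. The main example is the following.

**Definition 1** *The law of $X$ is a* mixture with resolutions $r_1,\dots,r_I\ge0$ *if it can be written as $\sum_j\pi_j\mu_j$, where $\mu_j$ is supported within distance $r_j$ of a set $Q_j$, and*
$$\textstyle\sum_j|Q_j|\le m,\qquad \sum_j\pi_jr_j^2\le\epsilon^2 .$$

Every such mixture satisfies Assumption 2. A set of doubling dimension $d$ and diameter at most 1 is covered by $m$ balls of radius $2m^{-1/d}$. So the Euclidean case of the setting of Kpotufe and Verma is a mixture with one resolution, with $m=\lceil(4n)^{d/(2+d)}\rceil$. For a mixture of sets of doubling dimensions $d_j$, one can take $m=\sum_j\lceil(4n\pi_j)^{d_j/(2+d_j)}\rceil$.

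#### 3.1.2 Time and Risk

**Definition 2** *An $(S,w,L,T)$-predictor maps the sample to a table of $S$ cells and one header, each holding $w$ bits. Given a query $x$ and the header, it performs $T\ge1$ rounds and then outputs a prediction. In each round it reads at most $L\ge1$ cells, chosen according to everything seen in earlier rounds. Training and prediction share a random string independent of the data. This string and all computation are free.*

Let $\mathcal R_2$ be the minimax value of $\mathbb E(\hat f(X)-f(X))^2$ over these predictors and over the distributions satisfying Assumptions 1 and 2. Let $\mathcal R_1$ be the corresponding minimax excess classification error. The index $p\in\{1,2\}$ lets us treat both tasks at once. Define

$$\Phi_2(J)=\epsilon^{2-2/J},\qquad\Phi_1(J)=\epsilon^{1-1/(2^J-1)}.$$

For asymptotic statements, the *compressed regime* means that $m=\lceil n^\gamma\rceil$ for a fixed $\gamma\in(0,1)$, that $S\ge m$ and $w\ge\log^5n$, and that $S/m$ and $w$ are at most polylogarithmic in $n$.

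### 3.2 Results and Key Insights on Tradeoffs

#### 3.2.1 Main Results

**Theorem 3** *Let $p\in\{1,2\}$ and $J=(L+1)^T\le n$.*

1. Upper bound: *in any dimension $D$, if $S\ge m$ and $w\ge CJ\log^3n$, then*
$$\mathcal R_p\le CJ\log^5n\cdot\Phi_p(J).$$

2. Lower bound: *if $D\ge\log_2m$ and*
$$m\le S\le c\,J^{-12}w^{-2}\,m^{1+1/J},\tag{1}$$
*then $\mathcal R_p\ge c\,\Phi_p(J)/J$.*

3. Unrestricted prediction: *if $D\ge\log_2m$, every procedure has worst-case risk at least $c\,\epsilon^p$, whatever its time and storage.*

For fixed $L$ and $T$, the conditions on $S$ and $w$ hold for large $n$ in the compressed regime. Parts 1 and 2 then match up to logarithmic factors. Taking $J$ of order $\log n$ in part 1 shows that $\epsilon^p$ is the unrestricted minimax rate, again up to such factors. The next statement gives the time needed to reach it.

**Corollary 4** *Consider the compressed regime with $D\ge\log_2m$, and let $L$ and $T$ depend on $n$. With $J=(L+1)^T$,*
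$$\mathcal R_2\le\epsilon^2(\log n)^{O(1)}\iff J=\Omega\Big(\frac{\log n}{\log\log n}\Big),$$
$$\mathcal R_1\le\epsilon\,(\log n)^{O(1)}\iff 2^J=\Omega\Big(\frac{\log n}{\log\log n}\Big).$$

Thus a regression procedure that issues all its lookups at once needs order $\log n/\log\log n$ of them. The loss comes entirely from heterogeneity, and it appears abruptly.

**Corollary 5** *Let $J=(L+1)^T\le n$. Restrict attention to mixtures whose resolutions are known, while their weights and components are not.*

1. *With at most $J-1$ resolutions, risk $C\epsilon^p\log^5n$ is attainable under the conditions of Theorem 3(1).*
2. *Under the conditions of Theorem 3(2), there are $J$ resolutions for which the minimax risk is at least $c\,\Phi_p(J)/J$.*

#### 3.2.2 Low Dimension and Larger Storage

High dimension is not the cause of the loss. Say that $\mathcal X$ has *intrinsic dimension $d$* if, for each integer $i\ge0$, it is covered by $2^{di}$ balls of radius $2^{-i}$. This holds under doubling dimension $d$, and for the $d$-dimensional cube of diameter 1.

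**Theorem 6** *Restrict $\mathcal X$ to intrinsic dimension $d$, for an integer $1\le d\le D$. Suppose $u\doteq m^{-1/d}\ge\epsilon$, and let $J=(L+1)^T\le n$. If $S\ge m$ and $w\ge CJ\log^3n$, then*
$$\mathcal R_2\le CJ\log^5n\cdot\epsilon^2(u/\epsilon)^{2/(J-1)}.$$
*If (1) holds, then for some $c_d>0$ depending only on $d$,*
$$\mathcal R_2\ge c_d\,(JwS/m)^{-CLT}\cdot\epsilon^2(u/\epsilon)^{2/J}.$$

Consider the compressed regime with $\gamma<d/(2+d)$. For fixed $L$ and $T$, the loss is a power of $n$, even on the real line. The upper bound for $T+1$ rounds is then below the lower bound for $T$ rounds.

Polynomially larger storage does not remove the loss either.

**Theorem 7** *Fix positive integers $\sigma,L,T$. Let $m$ and $w$ be as in the compressed regime, with $D\ge\log_2m$ and $S=m^\sigma$. For large $n$, and up to constants depending on $\sigma,L,T$,*
$$\Phi_p\big((\sigma LT+1)^T\big)\ \lesssim\ \mathcal R_p\ \lesssim\ \log^5n\cdot\Phi_p\big((\sigma L+1)^T\big).$$

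The exponents match when $T=1$. For every fixed $L$ and $T$, the minimax rate remains out of reach even if the table is far larger than the training set.

#### 3.2.3 Where the Exponents Come From

One lookup can test, approximately, whether a query lies within a given radius of some center. So $T$ rounds of $L$ lookups can search a list of $J-1$ radii $r_1>\dots>r_{J-1}$. Put $r_0=1$ and $r_J=\epsilon$.

A query whose distance to the centers falls between $r_j$ and $r_{j-1}$ is answered with bias about $r_{j-1}$. By Markov's inequality, such queries have mass at most $\epsilon^2/r_j^2$. They contribute at most about $\epsilon^2r_{j-1}^p/r_j^2$ to the risk.

We equalize these contributions. Let $e_2(i)=i/2$ and $e_1(i)=2^i-1$, and set
$$\Lambda=\epsilon^{-1/e_p(J)},\qquad r_j=\epsilon\,\Lambda^{e_p(J-j)}.\tag{2}$$
Since $p\,e_p(i+1)-2e_p(i)=1$, for every $j\in[J]$ we have
$$\epsilon^2r_{j-1}^p/r_j^2=\epsilon^p\Lambda=\Phi_p(J),\qquad r_{j-1}/r_j\ge\Lambda^{1/p}.\tag{3}$$

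The lower bound shows that no other strategy does better. We build a mixture whose $j$th component consists of clusters of radius at most $r_j$, separated by order $r_{j-1}$. The separation leaves room for independent random values of $f$, of amplitude proportional to $r_{j-1}$. We weight the component by $\epsilon^2/r_j^2$, so that by (3) every component is equally costly to neglect.

It remains to show that some component must be neglected. Suppose a query is disclosed in $L+1$ parts, from coarse to fine. Each of the $L$ cells read in the first round becomes predictable at some stage. Hence there is a part during which no new cell becomes predictable. If the relevant information lies in that part, then every cell read is either too coarse or too fine to help. Repeating the argument in each round gives $(L+1)^T$ resolutions.

## 4. Detailed Instantiation

The procedure takes $p$ and radii $s_1\ge\dots\ge s_{J-1}>0$ as parameters. It rounds distances upward by
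$$\langle t\rangle\doteq\min\big(\{1\}\cup\{s_j:s_j\ge t\}\big).$$
The sample is split into two parts of size $N=\lfloor n/2\rfloor$.

### 4.1 Obtaining the Centers

**Algorithm 1: Greedy quantization**

> Start from $Q=\emptyset$, with $\rho(x,\emptyset)=\infty$.
>
> Repeat $m'=\lceil2m\log n\rceil$ times: add to $Q$ the point among $X_1,\dots,X_N$ that most decreases $\hat\ell(Q)=\sum_{i\le N}\langle\rho(X_i,Q)\rangle^p$.

### 4.2 Building the Table

Let $K=\lceil10\log n\rceil$, and let $G$ be a $K\times D$ matrix of independent standard Gaussians. In $\mathbb R^K$ we use diagonally shifted grids, following Chan (1998). Put $\Delta_j=2\sqrt K s_j$. For $a\in\{0,\dots,K\}$, the grid $(j,a)$ cuts every coordinate at the points of $\Delta_j\,(a+(K+1)\mathbb Z)$.

The *name* of $x$ in this grid is the triple consisting of $j$, $a$ and the grid cube containing $Gx$. Independent random hash functions give each name a cell in $[m]$ and a fingerprint of $C\log n$ bits. The matrix and the hash functions come from the shared random string.

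**Algorithm 2: Table of kernel estimates**

> For each $q\in Q$ and $j\in[J-1]$:
>
> 1. Average the labels of the second part of the sample over the ball $B(q,3\kappa s_j)$, where $\kappa=4(K+1)\sqrt K$. Use $1/2$ if the ball is empty.
> 2. Clip this value to $[0,1]$ and round it to a multiple of $1/n$.
> 3. For each $a$, take the name of $q$ in grid $(j,a)$. Store its fingerprint and the value in its cell, unless that name is already stored.
>
> Each cell keeps at most $CJ\log^2n$ entries.

### 4.3 Prediction Procedure

Each coordinate of $Gx$ is at distance less than $\Delta_j/2$ from at most one multiple of $\Delta_j$. There are $K$ coordinates and $K+1$ shifts. So for some $a$, every coordinate is at least $\Delta_j/2$ from the cuts of grid $(j,a)$.

To *test* $j$, take the first such $a$ and look for the fingerprint of the name of $x$ in the corresponding cell. This costs one lookup, and results in a *hit* or a *miss*.

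**Algorithm 3: Prediction at $x$**

> Treat index $0$ as a hit and index $J$ as a miss. Start with the interval $[0,J]$.
>
> In each round, test up to $L$ evenly spaced interior indices. Keep a resulting subinterval whose left end is a hit and whose right end is a miss.
>
> On reaching $[j,j+1]$, return as $\hat f(x)$ the value found at $j$, or $1/2$ if $j=0$. In classification, return $\mathbb 1[\hat f(x)\ge1/2]$.

Apart from lookups and hash evaluations, prediction takes $O(D\log n)+(J\log n)^{O(1)}$ operations. All our upper bounds follow from the next statement.

**Proposition 8** *Let $2\le J\le\min\{n,(L+1)^T\}$. The procedure is an $(m,CJ\log^3n,L,T)$-predictor. Under Assumption 1, for every set $Q^*$ of at most $2m$ points,*
$$\mathbb E|\hat f(X)-f(X)|^p\le C\log^5n\cdot\big(\mathbb E\langle2\rho(X,Q^*)\rangle^p+\epsilon^p\big).$$

## 5. Final Remarks and Potential Future Directions

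For Euclidean data and nearly linear storage, the number of resolutions in the data governs the number of lookups needed for accurate prediction. Our lower bounds concern a time limit imposed on every query, as in Kpotufe and Verma (2017). This restriction matters: if only the *expected* number of lookups is limited, a constant number gives the minimax rate up to logarithmic factors (Appendix A.3).

Several questions remain. We have not optimized the logarithmic factors. There is a gap between $J$ and $J-1$ in Theorem 6, and a gap for $T\ge2$ in Theorem 7. Finally, the components of our hard mixtures are unions of clusters. Mixtures of smooth manifolds satisfy our upper bounds, but might admit better ones.

## Appendix A. Analysis of the Procedure

### A.1 Risk Bound for Fixed Radii

**Lemma 9 (Quantization error)** *For any $Q^*$ of at most $2m$ points, Algorithm 1 satisfies*
$$\mathbb E\langle\rho(X,Q)\rangle^p\le4\,\mathbb E\langle2\rho(X,Q^*)\rangle^p+C\epsilon^2\log^2n.$$

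**Proof** We may assume $m'\le N/2$, since otherwise the right side exceeds 1.

Form $Q'$ by replacing each point of $Q^*$ by its nearest neighbor among $X_1,\dots,X_N$. Then $\rho(X_i,Q')\le2\rho(X_i,Q^*)$ for $i\le N$. At any step, the decreases in $\hat\ell$ offered by the individual points of $Q'$ sum to at least $\hat\ell(Q)-\hat\ell(Q')$. While this difference is positive, each step therefore multiplies it by at most $1-1/(2m)$. At the end, $\hat\ell(Q)\le\hat\ell(Q')+1$.

We now use a standard sample compression argument. Write $\ell(Q)=\mathbb E_X\langle\rho(X,Q)\rangle^p$. Fix a tuple $I\in[N]^{m'}$, and let $Q_I$ be the corresponding sample points. At least $N/2$ of the $N$ points are independent of $Q_I$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E\exp\big(N\ell(Q_I)/4-\hat\ell(Q_I)\big)\le1.$$
Summing over $I$ and applying Jensen's inequality gives $\mathbb E[N\ell(Q)/4-\hat\ell(Q)]\le m'\log N$. Combine this with the bound on $\hat\ell(Q)$. ∎

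**Lemma 10 (Local sample size)** *Let $N_x$ be the number of points of the second part of the sample in $B(x,2\rho(x,Q))$. Then $\mathbb E[1/(1+N_X)]\le C\epsilon^2\log^2n$.*

**Proof** Given $Q$, the query and these $N$ points are exchangeable. Group all $N+1$ points by nearest center, and sort each group by distance to its center. If $x$ is the $i$th point of a group, then $B(x,2\rho(x,Q))$ contains the preceding $i-1$ points. Hence the expectation is at most $\frac{m'}{N+1}\sum_{i\le N+1}1/i$. ∎

**Proof of Proposition 8** Each round reduces an interval of length $z$ to one of length at most $\lceil z/(L+1)\rceil$, so $T$ rounds suffice. Each entry has $O(\log n)$ bits, which gives the cell size.

Fix $Q$ and $x$. With probability $1-O(1/n)$, the following three statements hold.

- For every $v=x-q\ne0$ with $q\in Q$, we have $\|v\|/2\le\|Gv\|_\infty<\sqrt K\|v\|$. For one $v$, this fails with probability at most $2^{-K}+2Ke^{-K/2}$.
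- No cell overflows. The mean load is at most $Jm'(K+1)/m=O(J\log^2n)$, and Chernoff's bound applies.
- None of the $J-1$ names that $x$ might test has the same fingerprint as a different stored name.

Failure contributes $O(1/n)$ to the risk, so assume all three. Let $t=\rho(x,Q)$. Two facts follow.

(i) If $t\le s_j$, then $j$ is a hit. Indeed, the nearest center satisfies $\|G(x-q)\|_\infty<\Delta_j/2$, so it has the same name as $x$ in the tested grid.

(ii) If $j$ is a hit, the value found belongs to a center $q$ with $t\le\rho(x,q)\le2(K+1)\Delta_j=\kappa s_j$.

Suppose the search ends at $[j,j+1]$. If $j=0$, then (i) gives $\langle t\rangle=1$, which bounds the error. Otherwise, either $j=J-1$ or, by (i), $t>s_{j+1}$. In both cases $\min\{1,s_j\}\le\langle t\rangle$. By (ii),
$$B(x,2t)\subset B(q,3\kappa s_j)\subset B(x,4\kappa s_j).$$

The pair $(q,j)$ does not depend on the labels. Condition on everything except the labels. If the ball is nonempty, its average has bias at most $\min\{1,4\kappa s_j\}\le4\kappa\langle t\rangle$ and variance at most $2/(1+N_x)$. If it is empty, then $N_x=0$ and the error is at most 1. Clipping cannot increase the error, and rounding adds at most $1/n$. So the conditional expectation of $|\hat f(x)-f(x)|^p$ is at most
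$$C\big(\kappa^p\langle t\rangle^p+(1+N_x)^{-p/2}\big).$$
Since $\kappa^2=O(\log^3n)$, Lemmas 9 and 10 and Jensen's inequality finish the proof. ∎

### A.2 Choosing the Radii

The excess error of the plug-in classifier is at most $2\,\mathbb E|\hat f(X)-f(X)|$. For both tasks it therefore suffices to bound $\mathbb E\langle2t\rangle^p$, where now $t=\rho(X,Q^*)$.

**Proof of Theorem 3(1)** Take $s_j=2r_j$, with $r_j$ from (2). Let $j$ be the first index in $[J-1]$ with $t>r_j$, or $J$ if there is none. Then $\langle2t\rangle\le2r_{j-1}$. Each value of $j$ has probability at most $\epsilon^2/r_j^2$. By (3), $\mathbb E\langle2t\rangle^p\le4J\Phi_p(J)$. ∎

**Proof of Corollary 5(1)** Sort the given resolutions and take $s_j=2\max\{r_j,\epsilon\}$. On component $j$ we have $\langle2t\rangle\le s_j$. Hence $\mathbb E\langle2t\rangle^2\le8\epsilon^2$, and Jensen's inequality handles $p=1$. ∎

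**Proof of Theorem 6, upper bound** Add to $Q^*$ a $2u$-cover of $\mathcal X$ with at most $m$ points, so that $t\le2u$ always. Take $r_j=u(\epsilon/u)^{j/(J-1)}$ and $s_j=4r_{j-1}$. Let $j$ be the first index in $[J-2]$ with $t>r_j$, or $J-1$ if there is none. Then $\langle2t\rangle\le4r_{j-1}$, and each value of $j$ has probability at most $\epsilon^2/r_j^2$. Hence $\mathbb E\langle2t\rangle^2\le16J\epsilon^2(u/\epsilon)^{2/(J-1)}$. ∎

**Proof of Theorem 7, upper bound** For each $\sigma$-tuple of the $m$ cells, store their concatenation. A round of $L$ lookups now simulates $\sigma L$ lookups. Apply Theorem 3(1). ∎

### A.3 Expected Time

Take $p=2$ and $s_j=2^{-j}$, ending the list at the first value below $\epsilon\log n$. Then $\langle2t\rangle\le\max\{4t,s_{J-1}\}$, and Lemma 9 gives $\mathbb E\rho(X,Q)^2\le Cs_{J-1}^2$.

Test the radii from finest to coarsest, stopping at the first hit. This again produces an interval $[j,j+1]$ with a hit and a miss at its ends. So the proof of Proposition 8 gives risk $\epsilon^2(\log n)^{O(1)}$. By (i) and Markov's inequality, the expected number of misses is at most $\sum_jCs_{J-1}^2/s_j^2+O(J/n)=O(1)$.

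## Appendix B. Time Complexity Bounds

### B.1 A Search Problem

We use the recursive distribution of Pătraşcu and Thorup (2006). Fix integers $g\ge2$, $k$ and $b_1,\dots,b_T$. Define
$$\Omega_0=\{\bullet\},\qquad\Omega_t=\big([b_t]\times\Omega_{t-1}\big)^g.$$

An *instance of height 0* is a uniform random sign. Its only query is $\bullet$, and the answer is the sign.

An *instance of height $t$* consists of a uniform *type* $\tau\in[g]$, a uniform *key* in $([b_t]\times\Omega_{t-1})^{\tau-1}$, and $b_t$ independent *children*, which are instances of height $t-1$. A random query $y=(y_1,\dots,y_g)$ is drawn as follows:

- $y_{<\tau}$ is the key;
- $y_\tau=(v,y')$, where $v\in[b_t]$ is uniform and $y'$ is a random query for child $v$;
- $y_{>\tau}$ is uniform.

The answer is that of child $v$ to $y'$. By induction, when the instance is random, $y$ is uniform on $\Omega_t$ and independent of $\tau$.

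The *search problem* consists of $k$ independent instances of height $T$. A query is a uniform $i\in[k]$ together with a random query for instance $i$. The total number of instances of height $t$ is $k_t=k\,b_{t+1}\cdots b_T$. Put
$$J=g^T,\qquad\delta=\frac1{12J},\qquad W=4wJ^2\delta^{-4}.$$

**Lemma 11 (Search error)** *Suppose that $g=L+1$ or $L=1$. Suppose also that $k\ge W$, $k_0\le S$, and*
$$b_t\ge W(S/k_t)^{L/g}\quad\text{for all }t\in[T].\tag{4}$$
*Then any scheme that stores the instances and answers the query with the resources of Definition 2 errs with probability at least $1/(4J)$.*

### B.2 Eliminating One Round

The next lemma finds a small set of cells from which the first round can be simulated. In it, $A(i,y)$ stands for the cells read in that round. We may assume that each round reads at least one cell.

**Lemma 12** *Suppose that $g=L+1$ or $L=1$. Let $\mathcal A$ be a finite set, $k\le S$, and $\lambda=(S/k)^{1/g}$. For $(i,y)\in[k]\times\mathcal A^g$, let $A(i,y)\subset[S]$ have between 1 and $L$ elements.*

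*There are sets $E_1,\dots,E_g$ covering $[k]\times\mathcal A^g$ with the following property. For any types $\tau_i\in[g]$ and keys $z_i\in\mathcal A^{\tau_i-1}$, there are a random set $\Gamma\subset[S]$ and random numbers $\beta(i,y)\ge0$, defined for all $y$ beginning with $z_i$, such that:*

*(a) $\mathbb E|\Gamma|\le3L^2\delta^{-2}\lambda^Lk$;*

*(b) $\beta(i,y)>0$ only if $A(i,y)\subset\Gamma$;*

*(c) $\mathbb E\beta(i,y)=\mathbb 1[(i,y)\in E_{\tau_i}]$;*

*(d) for fixed $i$ and $y_{\le\tau_i}$, the average $\bar\beta$ of $\beta(i,y)$ over $y_{>\tau_i}$ has variance at most $\delta^2$.*

**Proof** For $j\in[g]$ and $R\subset[S]$, let $P_j(R)$ be the fraction of suffixes $y_{>j}$ for which $R\subset A(i,y)$. It depends only on $(i,y_{\le j})$. We abbreviate $A=A(i,y)$ and $\tau=\tau_i$.

*Case $g=L+1$.* Call a nonempty set $R$ *heavy at $j$* if $P_j(R)\ge\lambda^{-|R|}$. Let $H_j$ be the union of all sets that are heavy at some index in $[j]$, and let $H_0=\emptyset$.

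A heavy set has at most $L$ elements, so each of its cells $a$ satisfies $P_j(\{a\})\ge\lambda^{-L}$. Since $\sum_aP_j(\{a\})\le L$, it follows that $|H_j|\le jL\lambda^L$.

Let $E_j$ be the set of $(i,y)$ for which $A\cap H_j=A\cap H_{j-1}$. The sets $A\cap H_j$ are nested and have at most $L$ elements. They cannot grow at all $L+1$ steps, so the sets $E_j$ cover every $(i,y)$.

Let $\Gamma_0$ contain each cell independently with probability $\theta=\min\{1,2L/(\lambda\delta^2)\}$. For each $i$, the set $H_{\tau_i-1}$ is determined by the key $z_i$. Let $\Gamma$ be the union of $\Gamma_0$ and these $k$ sets. Since $S/\lambda=k\lambda^L$,
$$\mathbb E|\Gamma|\le2L\delta^{-2}\lambda^Lk+L^2\lambda^Lk,$$
which gives (a).

Write $A^\circ=A\setminus H_\tau$, and put
$$\beta(i,y)=\mathbb 1[(i,y)\in E_\tau]\cdot\mathbb 1[A^\circ\subset\Gamma_0]\cdot\theta^{-|A^\circ|}.$$
On $E_\tau$ we have $A\setminus A^\circ\subset H_{\tau-1}$, which gives (b). Property (c) is immediate.

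For (d), we may assume $\theta<1$. Consider two suffixes, with sets $A_1^\circ$ and $A_2^\circ$. The covariance of their values of $\beta$ is at most
$$\theta^{-|A_1^\circ\cap A_2^\circ|}-1\ \le\sum_{\emptyset\ne R\subset A_1^\circ\cap A_2^\circ}\theta^{-|R|}.$$
No nonempty $R\subset A_1^\circ$ is heavy at $\tau$. Averaging over the second suffix therefore gives at most
$$\sum_{\emptyset\ne R\subset A_1^\circ}(\theta\lambda)^{-|R|}\le\Big(1+\frac{\delta^2}{2L}\Big)^L-1\le\delta^2.$$
Averaging over the first suffix proves (d).

*Case $L=1$, with any $g$.* Identify $A$ with its only cell, and set $P_0(a)=k/S$ for all $a$. Let $E_j$ be the set on which $P_j(A)\le\lambda P_{j-1}(A)$. Since $P_g(A)=1$, the $g$ ratios $P_j(A)/P_{j-1}(A)$ have product $\lambda^g$. So the sets $E_j$ cover every $(i,y)$.

Draw independent uniform variables $U_a\in[0,1]$. For each $i$, the key determines
$$\theta_i(a)=\min\{1,\lambda\delta^{-2}P_{\tau-1}(a)\},\qquad\Gamma_i=\{a:U_a\le\theta_i(a)\}.$$
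Let $\Gamma=\bigcup_i\Gamma_i$. All indices of type 1 share one set, of expected size at most $\lambda\delta^{-2}k$. Every other $\Gamma_i$ has expected size at most $\lambda\delta^{-2}$. This gives (a).

Put $\beta(i,y)=\mathbb 1[(i,y)\in E_\tau]\,\mathbb 1[A\in\Gamma_i]/\theta_i(A)$, which satisfies (b) and (c). Then $\bar\beta$ is the sum of the independent terms $P_\tau(a)\mathbb 1[a\in\Gamma_i]/\theta_i(a)$, over the cells with $0<P_\tau(a)\le\lambda P_{\tau-1}(a)$. A term with $\theta_i(a)=1$ is constant. Any other term has variance at most $P_\tau(a)^2/\theta_i(a)\le\delta^2P_\tau(a)$. Summing proves (d). ∎

### B.3 Proof of Lemma 11

We prove a stronger statement by induction on $t$. Information is measured in bits.

> *Claim.* Let $\mathcal I$ consist of $k_t$ independent instances of height $t$. Let a table $M$ and side information $\Pi$ be jointly distributed with $\mathcal I$, subject only to $I(\mathcal I;\Pi)\le\delta^2k_t$. Draw a query $(i,y)$ using fresh randomness. Consider any deterministic algorithm that sees $(\Pi,i,y)$ and makes $t$ rounds of $L$ lookups in $M$. For every weight $\omega=\omega(\Pi,i,y)\in[0,1]$,
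> $$\mathbb E\big[\omega\,\mathbb 1[\text{error}]\big]\ge\tfrac12g^{-t}\,\mathbb E\omega-(3-2^{1-t})\delta.$$

To deduce the lemma, let $\Pi$ consist of the header and the random string. Then $I(\mathcal I;\Pi)\le w\le\delta^2k$. With $t=T$ and $\omega=1$, the error probability is at least $1/(2J)-3\delta=1/(4J)$.

We now prove the claim. Since the instances are independent,
$$I(\mathcal I_i;\Pi\mid i)\le I(\mathcal I;\Pi)/k_t\le\delta^2.\tag{5}$$

For $t=0$, apply Pinsker's inequality to (5). The joint law of the answer and $(\Pi,i)$ is within total variation $\delta$ of the product of its marginals. Under the product law, the weighted error is $\mathbb E\omega/2$. This proves the base case.

Now let $t\ge1$. Given $\Pi$, apply Lemma 12 to the first round, with $k_t$ in place of $k$. Let $E$ be the event $(i,y)\in E_{\tau_i}$.

*Step 1: the event $E$ carries enough weight.* The type $\tau_i$ is uniform and independent of $(i,y)$. Also, given $(i,\mathcal I_i)$, the query $y$ is independent of $\Pi$. Therefore
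$$I(\tau_i;\Pi,i,y)=I(\tau_i;\Pi\mid i,y)\le I(\mathcal I_i,y;\Pi\mid i)=I(\mathcal I_i;\Pi\mid i)\le\delta^2.$$
The sets $E_j$ depend only on $\Pi$, and they cover all queries. So Pinsker's inequality gives
$$\mathbb E[\omega\mathbb 1_E]\ge\mathbb E\omega/g-\delta.\tag{6}$$

*Step 2: new side information.* Let $Z$ collect all types and keys of height $t$. Let $\mathcal I'$ collect all $k_{t-1}$ children, which are independent of each other and of $Z$. Let $U$ be the fresh randomness used in Lemma 12, and let $V$ be a further independent uniform variable.

Define $\Pi'$ as $(\Pi,Z,U,V)$ together with the contents of the cells in $\Gamma$. The first four components determine $\Gamma$, and
$$I(\mathcal I';\Pi,Z,U,V)=I(\mathcal I';\Pi\mid Z)\le I(\mathcal I;\Pi).$$
The cell contents add at most $w\,\mathbb E|\Gamma|$ bits. Using (a), $L\le J$ and (4),
$$I(\mathcal I';\Pi')\le\delta^2k_t+3wJ^2\delta^{-2}\lambda^Lk_t\le\delta^2W\lambda^Lk_t\le\delta^2k_{t-1}.$$

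*Step 3: a new algorithm.* A query for $\mathcal I'$ has the form $((i,v),y')$. Together with the key of instance $i$, it determines $y_{\le\tau_i}$. Let $\mathcal S$ be the set of possible suffixes. Using $V$, select each suffix with probability
$$\frac{\beta(i,y)}{|\mathcal S|\max\{1,\bar\beta\}},$$
and select nothing with the remaining probability.

If a suffix is selected, set $\omega'=\omega(\Pi,i,y)$ and run the old algorithm on the completed query. The correct answer is unchanged. By (b), the first round can be read from $\Pi'$, so only $t-1$ rounds remain. If nothing is selected, set $\omega'=0$ and answer arbitrarily. In both cases $\omega'$ is a function of $\Pi'$ and the new query.

Let $F\in[0,1]$ be any function of $(\mathcal I,M,\Pi,i,y)$. The randomness $U$ is independent of $(\mathcal I,M,\Pi,i,y_{\le\tau_i})$. So by (c), summing $F$ over suffixes with weights $\beta/|\mathcal S|$ gives expectation exactly $\mathbb E[F\mathbb 1_E]$. Dividing by $\max\{1,\bar\beta\}$ removes total weight $(\bar\beta-1)_+$. By (c) and (d), this has expectation at most $\delta$. Hence
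$$\mathbb E[F\mathbb 1_E]-\delta\ \le\ \mathbb E[F;\text{ a suffix is selected}]\ \le\ \mathbb E[F\mathbb 1_E].\tag{7}$$

*Step 4: conclusion.* The left inequality in (7), with $F=\omega$, and (6) give $\mathbb E\omega'\ge\mathbb E\omega/g-2\delta$. Apply the right inequality with $F=\omega\mathbb 1[\text{error}]$, and then the induction hypothesis:
$$\mathbb E\big[\omega\mathbb 1[\text{error}]\big]\ge\tfrac12g^{1-t}\big(\mathbb E\omega/g-2\delta\big)-(3-2^{2-t})\delta.$$
Since $g^{1-t}\le2^{1-t}$, this proves the claim for $t$. ∎

## Appendix C. Risk Lower Bounds

### C.1 From Search to Prediction

Write out a query $(i,y)$ as a string of indices and markers $\bullet$. It contains $J$ markers and ends with one. Cutting at the markers gives $J$ *segments*, so the set of queries is a product $\Sigma_1\times\dots\times\Sigma_J$.

The first segment has $|\Sigma_1|=k_0$ possible values. Among the others, for each $t\in[T]$, exactly $(g-1)g^{T-t}$ have the form $(v_t,\dots,v_1)$, with $b_1\cdots b_t\le k_0$ possible values.

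The search problem contains $k_0$ signs. Unrolling the definition shows that a random query is generated by choosing a uniform sign, writing a prefix determined by the path to that sign, and completing it uniformly. The prefix consists of the indices and keys along the path, and ends at a marker. Call its number of segments the *level* of the sign. Two different paths diverge at some index. So their prefixes differ in a segment that both contain.

**Lemma 13 (Reduction)** *Assume the conditions of Lemma 11, and $k_0<m$. Let $\mathcal C\subset\mathbb R^D$ be a convex set of diameter at most 1 containing the origin. Suppose that for each $j$ it contains $|\Sigma_j|$ points at mutual distance at least $\zeta_j\in(0,1]$.*

*Let $r_0=1$ and $r_1,\dots,r_J\ge\epsilon$. Put $a_j=\zeta_jr_{j-1}$, and suppose $r_j\le a_j/4$ for $1\le j<J$. Then every $(S,w,L,T)$-predictor has risk at least*
$$\frac1{144J}\,\min_{j\in[J]}\frac{\epsilon^2a_j^p}{r_j^2}$$
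*on some distribution that satisfies Assumption 1 with $\mathcal X=\mathcal C$, and is a mixture with resolutions $r_1,\dots,r_{J-1},0$.*

**Proof** Identify each $\Sigma_j$ with a separated set in $\mathcal C$. Embed the queries by
$$\phi(x_1,\dots,x_J)=\tfrac12\sum_{j=1}^Jr_{j-1}x_j.$$
The coefficients sum to at most $2/3$, so $\phi$ takes values in $\mathcal C$. It does not depend on the instances.

For $j<J$, the segments after the $j$th change $\phi$ by at most $2r_j/3$. Hence two strings that first differ in segment $j$ have images at distance at least $a_j/2-a_j/6=a_j/3$. The same bound holds for $j=J$. Note also that the $a_j$ are decreasing.

*The input distribution.* The *cluster* of a sign is the image of the queries that lead to it. Give a cluster of level $j$ the mass $\epsilon^2/(k_0r_j^2)$, spread uniformly. These masses sum to at most 1. Put the remaining mass at the origin.

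A cluster of level $j<J$ lies within $r_j$ of any of its points, and a cluster of level $J$ is a single point. Take one center in each cluster and one at the origin. This uses at most $m$ centers. Each cluster contributes at most $\epsilon^2/k_0$ to the weighted sum of squared resolutions. So this is a mixture with the stated resolutions.

*The labels.* On a cluster of level $j$ with sign $\xi$, set $f=1/2+\xi a_j/6$. Two clusters of levels $j\le j'$ are at distance at least $a_j/3\ge(a_j+a_{j'})/6$. Thus $f$ is 1-Lipschitz on the clusters, and it extends to a 1-Lipschitz function from $\mathcal C$ to $[0,1]$. Let $Y$ be Bernoulli with mean $f(X)$.

*The search scheme.* Given the instances, train the predictor on a sample from this distribution. Answer a query $x$ by running the predictor at $\phi(x)$ and comparing its output with $1/2$. By Lemma 11, this errs with probability at least $1/(4J)$.

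An error at level $j$ costs at least $(a_j/6)^p$ in excess risk. At that level, the input distribution is at least $\epsilon^2/r_j^2$ times the image of the query distribution. The stated bound therefore holds on average over the instances, and hence for some choice of them. ∎

We also need a standard hypercube bound.

**Lemma 14** *If $\mathcal X$ contains $m$ points at mutual distance at least $\zeta$, then every procedure has worst-case risk at least $c\min\{\epsilon,\zeta\}^p$.*

**Proof** Let $X$ be uniform on these points, which gives a mixture with the single resolution 0. Use Bernoulli labels with means $1/2\pm\eta$, where $\eta=\min\{\epsilon,\zeta\}/8$ and the signs are independent and uniform.

Two laws of the sample that differ in one sign have Kullback–Leibler divergence at most $(n/m)(2\eta)^2/(1/4-\eta^2)\le4/15$ nats. By Pinsker's inequality, each sign is estimated wrongly with probability at least $1/4$. Each such error costs at least $\eta^p/m$. ∎

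### C.2 Proofs of the Main Results

A ball of diameter 1 in $\mathbb R^D$ contains $2^D$ points at mutual distance at least $1/4$, by comparison of volumes. Lemma 14 thus proves **Theorem 3(3)**.

**Proof of Theorem 3(2) and Corollary 5(2)** Take $g=L+1$ and
$$B=\lceil4W^2S/m\rceil,\qquad b_t=B^{Lg^{t-1}},\qquad k=\big\lfloor(m-1)/B^{J-1}\big\rfloor.\tag{8}$$
Then $b_1\cdots b_t=B^{g^t-1}$. Condition (1) gives $B^J\le m$. Hence $k\ge B-1\ge W$, and $m/4\le k_0<m\le S$. In particular, $W^2S/k_0\le B$.

Since $k_{t-1}=k_tb_t$ and $g=L+1$, condition (4) is equivalent to $b_t\ge W^g(S/k_{t-1})^L$. This holds because $g\le2L$, so that
$$W^g(S/k_{t-1})^L\le\big(W^2(S/k_0)\,B^{g^{t-1}-1}\big)^L\le b_t.$$

Let $\mathcal C$ be the ball of diameter 1 about the origin, with $\zeta_j=1/4$, and use the radii (2). If $\Lambda\ge256$, then (3) gives $r_j\le r_{j-1}/16=a_j/4$. Lemma 13 and (3) then give risk at least $c\,\Phi_p(J)/J$. If $\Lambda<256$, then $\Phi_p(J)<256\,\epsilon^p$, and Lemma 14 gives the result.

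In both cases the hard distribution is a mixture with resolutions $r_1,\dots,r_{J-1},0$, some of whose weights may be zero. ∎

**Proof of Corollary 4** Here $\log(1/\epsilon)$ is of order $\log n$. So $\Phi_p(J)/\epsilon^p=\epsilon^{-1/e_p(J)}$ is at most polylogarithmic exactly when $e_p(J)=\Omega(\log n/\log\log n)$. This is the stated condition for each task.

Suppose the condition holds. It still holds with $J$ replaced by $\min\{J,\lceil\log n\rceil\}$. Apply Proposition 8 with that value, choosing the radii as in the proof of Theorem 3(1).

Suppose it fails. Then along a subsequence, $e_p(J)$ and hence $J$ are $o(\log n/\log\log n)$. Both $m^{1/J}$ and $\epsilon^{-1/e_p(J)}$ then exceed every fixed power of $\log n$. So (1) eventually holds, and Theorem 3(2) applies. ∎

**Proof of Theorem 6, lower bound** Use the parameters (8), and let $\mathcal C=[0,d^{-1/2}]^d$. Regular grids allow $\zeta_j=d^{-1/2}|\Sigma_j|^{-1/d}$. The segment counts give $|\Sigma_1|<m$ and $\prod_{j\ge2}|\Sigma_j|\le B^{LTJ}$. Hence
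$$\nu\doteq\Big(\epsilon^{-1}\prod_j\zeta_j\Big)^{1/J}\ \ge\ d^{-1/2}B^{-LT/d}(u/\epsilon)^{1/J}.$$

If $\nu\ge4$, put $r_0=1$ and $r_j=\zeta_jr_{j-1}/\nu$. These radii decrease to $r_J=\epsilon$, and Lemma 13 gives risk at least $\epsilon^2\nu^2/(144J)$. If $\nu<4$, apply Lemma 14 with $\zeta=u/\sqrt d\ge\epsilon/\sqrt d$. This gives risk at least $c_d\,\epsilon^2\nu^2$. Since $B\le(JwS/m)^C$, the result follows in both cases. ∎

**Proof of Theorem 7, lower bound** Store the concatenation of every $L$-tuple of cells. This turns the predictor into an $(m^{\sigma L},Lw,1,T)$-predictor. Apply Lemma 11 to the latter, with
$$g=\sigma LT+1,\qquad k=W,\qquad b_1=\dots=b_T=\big\lfloor((m-1)/W)^{1/T}\big\rfloor.$$
Here $W$ is polylogarithmic in $n$, and $k_0<m$. Condition (4) follows from $b_t\ge Wm^{\sigma L/g}$, which holds for large $n$ because $\sigma L/g<1/T$. Conclude with Lemmas 13 and 14 as in the proof of Theorem 3(2), taking $J=g^T$. ∎
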